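# A Noise Floor for De-Noised Pseudoinverse Predictors in the Output Error Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaviani, Markovsky, and Ossareh bounded the error of the pseudoinverse output predictor under bounded output noise, both for raw offline data and for data de-noised by the truncated singular value decomposition (TSVD). They observed that TSVD does not reliably help, and suggested generalized low-rank approximation (GLRA) instead. We determine how far better de-noising can improve this predictor. For a stable minimal system with transfer function $G$, every sufficiently accurate de-noiser that restores the true rank leaves essentially the same error floor, proportional to the noise level. This holds even if the noise-free Hankel matrix is recovered exactly. The floor persists as the past horizon grows, unless $GG^*$ is constant on the unit circle. For one-step prediction of single-input single-output (SISO) systems with a long past horizon, we compute the mean-square floor exactly and find the largest worst-case floor for a given order and gain within a factor of two. In that setting, with i.i.d. input and noise, long records, and non-constant $|G|$, we also obtain the limiting errors of TSVD and GLRA at every noise level. Both are positive, whereas the error with raw data tends to zero.

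**Index Terms.** Data-driven prediction, uncertainty quantification, lower bounds, low-rank de-noising, Toeplitz operators.

## I. Introduction

The fundamental lemma [2] allows the output of an LTI system to be predicted from a Hankel matrix of offline data [3]. The standard predictor applies the pseudoinverse of one block of this matrix to the most recent measurements. With noisy data, the matrix is often first replaced by an approximation of the correct rank.

Kaviani, Markovsky, and Ossareh [1] studied this practice in the output error (OE) setting. They gave one computable error bound for raw data and another for TSVD. The first diverges as the noise level $N$ tends to zero if the past horizon is longer than necessary, whereas the second stays linear in $N$. Yet TSVD improved the prediction in only 52% of their experiments. They noted that TSVD also alters the exact inputs, and left open whether GLRA [4], which preserves them, does better.

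Jin and Coulson [5] have since shown that the predictor depends only on the column space of the de-noised matrix. They bounded its sensitivity to that space when the initial trajectory is exact. De Persis and Tesi [6] derived an error decomposition for noisy trajectory libraries. Neither work addresses a lower limit on what de-noising can achieve. The closest earlier observations are due to Yin, Iannelli, and Smith [7, Remark 3], who noted that the pseudoinverse gain from noise-free data generally differs from the model-based gain, and to Smith, Abdalmoaty, and Yin [8], who derived a minimum-variance unbiased data-driven predictor. To our knowledge, the loss incurred by the pseudoinverse gain has not been characterized.

This paper characterizes that loss for stable minimal systems and makes four contributions.

1. All sufficiently accurate rank-restoring de-noisers share one error floor. For long past horizons, it vanishes exactly when $GG^*$ is constant on the unit circle (Theorem 1).
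2. For one-step SISO prediction, we give the long-horizon mean-square floor in closed form. We also bound the largest worst-case floor from both sides (Theorem 2).
3. For one-step SISO prediction with non-constant $|G|$ and i.i.d. input and noise, we find the limiting errors of TSVD and GLRA as the record and the past horizon grow. No small-noise assumption is needed. Both methods lose to raw data by an unbounded factor (Theorem 3).
4. We give a computable bound for raw data that needs no condition on the partition of the Hankel matrix. In the setting of item 3, with small noise and small online signals, it lies below the actual worst-case error of TSVD and GLRA (Theorem 4).

Several ingredients are classical. Our starting formula is that of minimum-norm linear prediction [9] and truncated total least squares [10]. The long-horizon analysis uses Szegő's theory [11]. The consistency of long least-squares predictors is also well known [12], and we prove the version we need only to make the comparison complete.

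Section II formulates the problem and Section III states the results. Section IV works through an example, and Section V concludes. The proofs are in the Appendix.

We write $\|\cdot\|_2$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r(\cdot)$ for the $r$-th largest singular value, and $\mathbf{col}$ for vertical stacking. The variable $z$ is the unit delay. A power series $f(z)$ is identified with its coefficient sequence, whose norms are $\|f\|_1$ and $\|f\|_2$. The mean of a function over the unit circle is $\langle f\rangle$.

## II. Problem Formulation

Consider an asymptotically stable, controllable, and observable LTI system with order $n\ge1$, lag $\ell$, $m$ inputs, and $p$ outputs. Its transfer function is $G(z)=\sum_{k\ge0}G_kz^k$, and its *gain* is $\max_{|z|=1}\|G(z)\|_2$.

Fix horizons $T_p\ge\ell$ and $T_f\ge1$, and let $T=T_p+T_f$. A noise-free record of length $L$ gives a depth-$T$ Hankel matrix with $M=L-T+1$ columns. As in [1], we partition it into past and future blocks:

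$$
\mathcal H=\mathbf{col}(H_1,Y_f),\qquad H_1=\mathbf{col}(U_p,U_f,Y_p).
$$

We assume $\operatorname{rank}\mathcal H=r\triangleq mT+n$. The columns of $\mathcal H$ then span all length-$T$ trajectories, and $\operatorname{rank}H_1=r$ [1, Lemma 2]. For noise-free online data $h=\mathbf{col}(\mathbf u_{\rm ini},\mathbf u_{\rm pred},\mathbf y_{\rm ini})$, the true future output is

$$
\mathbf y_{\rm pred}=Kh,\qquad K\triangleq Y_fH_1^\dagger=[\,K_u\;\;K_y\,].
$$

The subscript $y$ always marks the columns that multiply $\mathbf y_{\rm ini}$.

Inputs are exact, and every output entry is measured with an error of magnitude at most $N$. The errors in $Y_p$, $Y_f$, and $\mathbf y_{\rm ini}$ are $\Delta_1$, $\Delta_2$, and $\delta$, and measured quantities carry a tilde. A *de-noiser* is any rule that returns a matrix $\hat{\mathcal H}=\mathbf{col}(\hat H_1,\hat Y_f)$ of rank at most $r$. The raw and de-noised predictors are

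$$
\tilde{\mathbf y}_{\rm pred}=\tilde K\tilde h,\quad \tilde K=\tilde Y_f\tilde H_1^\dagger,
\qquad\quad
\hat{\mathbf y}_{\rm pred}=\hat K\tilde h,\quad \hat K=\hat Y_f\hat H_1^\dagger. \tag{1}
$$

We measure the accuracy of a de-noiser by

$$
\varepsilon\triangleq\|\hat{\mathcal H}-\mathcal H\|_2/\sigma_r(\mathcal H).
$$

TSVD minimizes $\|\hat{\mathcal H}-\tilde{\mathcal H}\|_F$ over matrices of rank at most $r$. GLRA does the same with the input rows held fixed. In both cases $\mathcal H$ is a feasible point, so

$$
\varepsilon\le 2\sqrt{pTM}\,N/\sigma_r(\mathcal H). \tag{2}
$$

The same holds if Hankel structure is also imposed. We call the ideal rule $\hat{\mathcal H}=\mathcal H$ the *oracle*.

The problem is to find how small the error of $\hat{\mathbf y}_{\rm pred}$ can be made by accurate de-noising, and to compare it with the error of $\tilde{\mathbf y}_{\rm pred}$.

*Remark 1:* Our lower bounds concern the de-noised predictor in (1), which is the one analyzed in [1] and [5]. They do not apply to every possible use of a de-noised matrix. Section IV returns to this point.

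## III. Main Results

### A. Preliminaries

Let $E=\mathbf{col}(0,I_{pT_f})$ select the future outputs. For a matrix $X=\mathbf{col}(X_1,X_f)$ partitioned like $\mathcal H$, let $Q_X$ be the orthogonal projector onto $(\operatorname{im}X)^\perp$.

**Lemma 1.** *If $Q_XE$ has full column rank, then*

$$
[\,-X_fX_1^\dagger\;\;I\,]=(Q_XE)^\dagger=(E^\top Q_XE)^{-1}E^\top Q_X.
$$

*Proof:* See Section VI-A.

The lemma applies to $\mathcal H$, because a trajectory with zero inputs and $T_p\ge\ell$ zero past outputs has zero future outputs. Hence $K$ depends only on the system and the horizons. Put $\chi\triangleq1+\|K\|_2^2$.

**Lemma 2.** *Let $\vartheta=\|Q_{\hat{\mathcal H}}-Q_{\mathcal H}\|_2$. If $\vartheta\le1/(2\sqrt\chi)$, then $\|\hat K-K\|_2\le7\chi\vartheta$. If $\varepsilon<1$, then $\vartheta\le\varepsilon$.*

*Proof:* See Section VI-B.

We define the worst-case and mean-square *floors* as

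$$
\kappa_{\rm wc}(T_p)\triangleq\max_{\|\delta\|_\infty\le1}\|K_y\delta\|_2,\qquad
\kappa_{\rm ms}(T_p)\triangleq\|K_y\|_F.
$$

Averaging over sign vectors $\delta$ shows that $\kappa_{\rm wc}\ge\kappa_{\rm ms}$. The argument $\infty$ denotes the limit as $T_p\to\infty$.

### B. Lower bound on $\|\hat{\mathbf y}_{\rm pred}-\mathbf y_{\rm pred}\|_2$

**Theorem 1.** *(i) Fix any $h$, any offline noise, and any de-noiser with $\varepsilon\le1/(2\sqrt\chi)$. Let $\mathcal E$ be the maximum of $\|\hat{\mathbf y}_{\rm pred}-\mathbf y_{\rm pred}\|_2$ over $\|\delta\|_\infty\le N$. Then*

$$
-7\chi\varepsilon\sqrt{pT_p}\,N\;\le\;\mathcal E-\kappa_{\rm wc}(T_p)N\;\le\;7\chi\varepsilon\big(\|h\|_2+\sqrt{pT_p}\,N\big). \tag{3}
$$

*(ii) Fix $T_f$ and let $T_p\to\infty$. Then $\chi$ stays bounded, and $K_y$, extended by zeros into the remote past, converges in Frobenius norm to a limit $K_y^\infty$. This limit is zero if and only if $GG^*$ is constant on the unit circle.*

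*(iii) If the gain is at most $\gamma$, then*

$$
\|K_y^\infty\|_2\le\frac{\gamma^2}{2\sqrt{1+\gamma^2}}. \tag{4}
$$

*For every $\gamma>0$, equality holds for a first-order system with one input and two outputs.*

*Proof:* See Section VI-C.

By (2) and (3), every valid error bound for TSVD or GLRA must reach $\kappa_{\rm wc}N-O(N^2)$ for some online noise, whatever the offline noise is. The coefficient $\kappa_{\rm wc}$ does not depend on the length or amplitude of the experiment. The next theorem shows how large it can be for SISO systems.

**Theorem 2.** *Let $m=p=T_f=1$, let $\gamma>0$, and put $\Gamma=1+\gamma^2$. All suprema below are over stable systems.*

*(i) The mean-square floor satisfies*

$$
1+\kappa_{\rm ms}(\infty)^2=\Big\langle\frac1{1+|G|^2}\Big\rangle\,\exp\big\langle\ln(1+|G|^2)\big\rangle. \tag{5}
$$

*Over systems of any order with gain at most $\gamma$, the supremum of (5) is*

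$$
\frac{(\Gamma-1)\,\Gamma^{1/(\Gamma-1)}}{\mathrm e\,\ln\Gamma}. \tag{6}
$$

*(ii) The limit $\kappa_{\rm wc}(\infty)$ exists. Over systems of order at most $n$ and gain at most $\gamma$,*

$$
n(\sqrt\Gamma-1)\le\sup\kappa_{\rm wc}(\infty)\le2n(\sqrt\Gamma-1). \tag{7}
$$

*(iii) For every $T_p\ge n$, over systems of order $n$ and arbitrary gain,*

$$
\Big(\frac{T_p}{2n}\Big)^n\le1+\sup\kappa_{\rm wc}(T_p)\le\Big(\frac{16\,T_p}{n}\Big)^n. \tag{8}
$$

*Proof:* See Section VI-D.

Expression (5) is the ratio of an arithmetic mean to a geometric mean, and (6) is Specht's ratio [13]. By (7), normalizing a system to unit gain does not keep the floor small: it can still exceed $0.41\,n$. By (8), the largest floor for a fixed order grows like $T_p^n$ when the gain is unrestricted.

### C. Exact errors at every noise level

We next consider random data.

**Assumption 1.** We have $m=p=T_f=1$, and $|G|$ is not constant on the unit circle. The input and the output noise are independent, bounded, zero-mean i.i.d. sequences with variances $1$ and $\sigma^2>0$. The system is in steady state.

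The *risk* $R$ of a predictor is its mean squared error on an independent online window with the same law, conditional on the offline data.

Let $\mu$ be the spectral measure, at the first coordinate, of the semi-infinite Toeplitz matrix with symbol $|G|^2$. By Szegő's formula [11], this probability measure is determined by

$$
\int\frac{d\mu(x)}{t+x}=\exp\big(-\langle\ln(t+|G|^2)\rangle\big),\qquad t>0.
$$

For $x>0$, let $\lambda_-(x)<1<\lambda_+(x)$ be the roots of $\lambda^2-(1+\sigma^2+x)\lambda+\sigma^2$, and set

$$
\psi(x)=\frac{1-\lambda_-(x)}{\lambda_+(x)-\lambda_-(x)}.
$$

**Theorem 3.** *Under Assumption 1, fix the system and the distributions, and let $T_p\to\infty$ with $T_p^2/L\to0$. Then, in probability,*

$$
R_{\rm raw}\to0,\qquad R_{\rm GLRA}\to\sigma^2\kappa_{\rm ms}(\infty)^2>0,
$$

$$
R_{\rm TSVD}\to\sigma^2\left(\frac{\int(\psi/\lambda_+)\,d\mu}{\big(\int\psi\,d\mu\big)^2}-1\right)>0. \tag{9}
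$$

*The oracle gain $K$ has the same limiting risk as GLRA. Moreover, $R_{\rm raw}=O(\rho^{2T_p})+O_P(T_p^2/L)$ for some $\rho<1$ depending only on $G$. The limit in (9) is asymptotic to $\sigma^2\kappa_{\rm ms}(\infty)^2$ as $\sigma\to0$, and to $\sigma^4/\langle|G|^2\rangle$ as $\sigma\to\infty$.*

*Proof:* See Section VI-E.

If $T_p$ is a sufficiently large multiple of $\ln L$, the raw risk is $O_P(\ln^2L/L)$, while the de-noised risks stay bounded away from zero. In this regime the question raised in [1] therefore has a negative answer. GLRA recovers the trajectory space consistently, but it still predicts worse than the raw data.

### D. An upper bound for raw data below the floor

The advantage of raw data can be certified from the measurements. As in [1], let $\delta_{\rm SN}=\sigma_r(\tilde H_1)-\sqrt{pT_pM}\,N$.

**Theorem 4.** *(i) If $\delta_{\rm SN}>0$, then $\|\tilde{\mathbf y}_{\rm pred}-\mathbf y_{\rm pred}\|_2\le\mathcal U$, where*

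$$
\begin{aligned}
\mathcal U={}&\sqrt{pT_p}\,N\|\tilde K_y\|_2+\frac{\|\tilde h\|_2+\sqrt{pT_p}\,N}{\delta_{\rm SN}}\\
&\times\Big(\|\tilde Y_f-\tilde K\tilde H_1\|_2+\sqrt{pM}\,N\big(\sqrt{T_f}+\sqrt{T_p}\,\|\tilde K_y\|_2\big)\Big).
\end{aligned}
$$

*(ii) Let the offline data satisfy Assumption 1. There are constants $C$ and $\rho<1$ depending only on $G$, and $C',N_0>0$ depending only on $G$ and $T_p$, such that for $N\le N_0$, almost surely,*

$$
\limsup_{L\to\infty}\;\max_{\|\delta\|_\infty\le N}\mathcal U\le N\Big(C\sqrt{T_p}\,\rho^{T_p}+C'(\|h\|_2+N)\Big). \tag{10}
$$

*Proof:* See Section VI-F.

Take $T_p$ large, and then take $N$ and $\|h\|_2$ small, which corresponds to a strongly excited offline experiment. By (2), (3), and (10), on long records the guaranteed error with raw data is then an arbitrarily small fraction of the actual worst-case error $\mathcal E$ of TSVD or GLRA.

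*Remark 2:* Part (ii) cannot hold for arbitrary offline noise. If that noise is identically zero, the raw predictor equals the oracle and has the same floor. Random offline noise makes the least-squares fit penalize $\|\tilde K_y\|_2$, and de-noising removes this penalty.

## IV. Analysis of the Bounds

We illustrate the results on the system $y(t)=\beta(u(t)+u(t-1))$. All values are derived analytically.

**Origin of the floor:** Let $\beta=1$, $T_f=1$, and $T_p=2$. With $y_m$ denoting the measured output, the oracle predicts

$$
\hat y(t)=u(t)+u(t-1)+\tfrac13\big(y_m(t-1)-u(t-1)-u(t-2)\big).
$$

The first two terms are already exact, so the last term is pure noise. It appears because the pseudoinverse attributes part of the online misfit to the inputs, as an errors-in-variables filter does [14]. Solving problem (12) in the Appendix gives:

| $T_p$ | $1$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
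| $\kappa_{\rm wc}$ | $0$ | $1/3$ | $1/2$ | $4/7$ | $(\sqrt5-1)/2$ |

**TSVD versus GLRA:** Neither limiting risk is always the smaller one. GLRA wins for large $\sigma$ by Theorem 3. For small $\sigma$, put $k(x)=x/(1+x)^2$. Expanding the roots gives

$$
\psi=\frac{1-2\sigma^2k}{1+x}+O(\sigma^4),\qquad\frac1{\lambda_+}=\frac{1-\sigma^2k}{1+x}+O(\sigma^4).
$$

Let $m_j$ be the mean of $k$ under the probability measure proportional to $(1+x)^{-j}d\mu$. The TSVD limit minus the GLRA limit is then

$$
\sigma^4\big(1+\kappa_{\rm ms}(\infty)^2\big)(4m_1-3m_2)+O(\sigma^6).
$$

Here the Toeplitz matrix is tridiagonal, so $\mu$ has density proportional to $\sqrt{x(1-x/(4\beta^2))}$ on $[0,4\beta^2]$. As $\beta\to\infty$, monotone convergence gives $m_1\to0$ and $m_2\to1/8$. Thus TSVD wins for large $\beta$ and sufficiently small $\sigma$.

**Reducing the floor:** Recording the input as $su$ replaces $G$ by $G/s$. By Theorem 1, a positive long-horizon floor stays positive for every finite $s>0$, but $\|K_y^\infty\|_2\le\gamma^2/(2s^2)$. The exactness of the inputs therefore has to be used in the prediction step, by heavy weighting or by equality constraints as in [7]. Using it only in the de-noising step, as GLRA does, is not enough.

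## V. Conclusions and Future Work

For stable minimal systems, accurate rank-restoring de-noising drives the pseudoinverse predictor to an error floor that the offline experiment cannot change. This limits any improvement of the TSVD bound in [1], including one based on GLRA. For one-step SISO prediction, we quantified the floor and showed that raw data avoid it under i.i.d. input and noise, given long records and a long past horizon.

We have not closed the factor of two in (7). The record length at which raw data overtake de-noised data also remains to be found, as does the analogue of (9) for colored inputs.

## VI. Appendix

### A. Proof of Lemma 1

For an arbitrary vector $h$, minimize $\|Xg-\mathbf{col}(h,y)\|_2$ jointly over $g$ and $y$. One minimizer is $g=X_1^\dagger h$, $y=X_fg$. Minimizing over $g$ first leaves $\|Q_X(\mathbf{col}(h,0)+Ey)\|_2$, whose unique minimizer is $y=-(Q_XE)^\dagger\mathbf{col}(h,0)$. The two expressions for $y$ must agree. Together with $(Q_XE)^\dagger E=I$, this proves the lemma. ∎

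### B. Proof of Lemma 2

By Lemma 1, the smallest singular value of $Q_{\mathcal H}E$ is $\chi^{-1/2}$. That of $Q_{\hat{\mathcal H}}E$ is therefore at least $\chi^{-1/2}/2$, so Lemma 1 also applies to $\hat{\mathcal H}$. The first claim follows from the inequality [15, Theorem 3.3]

$$
\|X^\dagger-Y^\dagger\|_2\le\tfrac{1+\sqrt5}{2}\max\{\|X^\dagger\|_2^2,\|Y^\dagger\|_2^2\}\,\|X-Y\|_2.
$$

If $\varepsilon<1$, then $\hat{\mathcal H}$ has rank exactly $r$. The two projectors then have equal rank, so

$$
\vartheta=\|Q_{\hat{\mathcal H}}\mathcal H\mathcal H^\dagger\|_2=\|Q_{\hat{\mathcal H}}(\mathcal H-\hat{\mathcal H})\mathcal H^\dagger\|_2\le\varepsilon.\qquad∎
$$

### C. Proof of Theorem 1

*Part (i).* The error equals $(\hat K-K)h+\hat K_y\delta$. For one of the two choices $\pm\delta$, its norm is at least $\|\hat K_y\delta\|_2$. Both inequalities now follow from Lemma 2 and $\|\delta\|_2\le\sqrt{pT_p}\,N$.

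*Part (ii).* From here on, we index each window backward from its last sample by $j=0,\dots,T-1$, and pad it with zeros. All windows then lie in one space $\ell^2(\mathbb R^m)\oplus\ell^2(\mathbb R^p)$, and $E$ does not depend on $T_p$. We also regard $E$ as a map into the second summand.

Define $(\mathcal Gu)_j=\sum_{k\ge0}G_ku_{j+k}$. The adjoint $\mathcal G^*$ multiplies a power series by $G(z)^\top$. Put

$$
J=\mathbf{col}(-\mathcal G^*,I),\qquad\mathcal S=\mathcal G\mathcal G^*,\qquad B=J^*J=I+\mathcal S.
$$

The operator $\mathcal S$ is block Toeplitz, and its blocks are the Fourier coefficients of $GG^*$.

By stability and controllability, the length-$T$ trajectories are exactly the truncations of the pairs $(u,\mathcal Gu)$ with $u\in\ell^2$. The orthogonal complement of this graph is $\operatorname{im}J$. Hence $Q_{\mathcal H}$ projects onto

$$
\mathcal N_T=\{w\in\operatorname{im}J:\ w\text{ is supported on }j<T\}.
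$$

These spaces increase with $T$. Choose a scalar polynomial $a$, without zeros in the closed unit disk, such that $aG$ is a polynomial. The union of the $\mathcal N_T$ contains $J(aq)$ for every vector polynomial $q$. Multiplication by $a$ is invertible on $\ell^2$, so this union is dense in $\operatorname{im}J$. Therefore $Q_{\mathcal H}\to JB^{-1}J^*$ strongly.

Let $\Psi=E^\top B^{-1}E$. Since $E$ has finitely many columns, Lemma 1 gives

$$
[\,-K\;\;I\,]^\top\to JV,\qquad V=B^{-1}E\Psi^{-1}=\mathbf{col}(I,-B_{pp}^{-1}B_{pf}),
$$

in Frobenius norm. Here the subscripts $f$ and $p$ refer to $j<T_f$ and $j\ge T_f$. Thus $\chi$ is bounded and

$$
K_y^\infty=B_{fp}B_{pp}^{-1}. \tag{11}
$$

The block $B_{fp}$ consists of the coefficients of $GG^*$ at lags $1,2,\dots$, and each of these lags occurs. It vanishes exactly when $GG^*$ is constant.

*Part (iii).* With $\Gamma=1+\gamma^2$, we have $I\preceq B\preceq\Gamma I$. As in the proof of Kantorovich's inequality, this implies $B^{-2}\preceq(1+\Gamma^{-1})B^{-1}-\Gamma^{-1}I$. Hence

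$$
I+K_y^\infty(K_y^\infty)^*=V^*V\preceq(1+\Gamma^{-1})\Psi^{-1}-\Gamma^{-1}\Psi^{-2}\preceq\frac{(1+\Gamma)^2}{4\Gamma}I,
$$

which gives (4).

For equality, take $y_1(t)=\alpha u(t-1)$ and $y_2(t)=\beta u(t)$, with $\beta=\gamma/\sqrt{1+\Gamma}$ and $\alpha=\sqrt\Gamma\beta$. The gain is $\gamma$. The operator $B$ couples only the pairs $y_1(t),y_2(t-1)$, and exactly one such pair straddles past and future. So (11) has one nonzero entry, namely $\alpha\beta/(1+\beta^2)=\gamma^2/(2\sqrt\Gamma)$. ∎

### D. Proof of Theorem 2

Write $G=b/a$ with coprime polynomials, $a(0)=1$, and $\max(\deg a,\deg b)=n$. By coprimality,

$$
\mathcal N_T=\{(-bq,aq):\deg q\le T_p-n\}.
$$

By Lemma 1, $[\,-K\;\;1\,]^\top$ is the element of $\mathcal N_T$ of least norm whose newest output entry is $1$. The Fejér–Riesz theorem gives $|a|^2+|b|^2=c|d|^2$ on the unit circle, where $d=\prod_{j=1}^n(1-\alpha_jz)$ is real and $|\alpha_j|<1$. The least-norm element therefore corresponds to the solution $q_T$ of

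$$
\min\{\|dq\|_2:\ q(0)=1,\ \deg q\le T_p-n\}, \tag{12}
$$

and

$$
\kappa_{\rm wc}(T_p)=\|aq_T-1\|_1,\qquad\kappa_{\rm ms}(T_p)=\|aq_T-1\|_2.
$$

Since $\|dq\|_2^2=1+\|dq-1\|_2^2$, the polynomial $q_T$ also minimizes $\|dq-1\|_2$. Comparison with the Taylor polynomial of $1/d$ shows that this minimum decays exponentially in $T_p$. Consequently $\|dq_T-1\|_1\le\sqrt{T_p}\,\|dq_T-1\|_2\to0$, and

$$
aq_T\to F\triangleq a/d\quad\text{in }\ell^1.
$$

Thus $\kappa_{\rm wc}(\infty)=\|F-1\|_1$ and $\kappa_{\rm ms}(\infty)=\|F-1\|_2$. The function $F$ is uniquely characterized by three properties: it is analytic and zero-free on the closed disk, $F(0)=1$, and $|F|^2(1+|G|^2)$ is constant on the circle.

*Part (i).* That constant is $c$. Since $\langle\ln|F|\rangle=0$, we have $c=\exp\langle\ln(1+|G|^2)\rangle$, and Parseval's identity gives (5).

Write $\Gamma/(1+|G|^2)=\Gamma^X$ with $0\le X\le1$, and let $t=\langle X\rangle$. By convexity, (5) equals

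$$
\langle\Gamma^X\rangle\,\Gamma^{-t}\le\big(1+t(\Gamma-1)\big)\Gamma^{-t}.
$$

The right-hand side is largest at $t_*=1/\ln\Gamma-1/(\Gamma-1)\in(0,1)$, where it equals (6). Equality holds if $|G|^2$ is replaced by the even step function that is $0$ on a fraction $t_*$ of the circle and $\gamma^2$ elsewhere.

The Fejér means of this step function lie in $[0,\gamma^2]$ and converge to it almost everywhere. Each equals $|G|^2$ for a real polynomial $G$. By bounded convergence, the supremum is (6).

*Part (ii), upper bound.* The Hankel operator $\mathsf H=(F_{i+j+1})_{i,j\ge0}$ formed from the coefficients of $F$ has rank at most $n$. Its diagonal and first superdiagonal each have absolute sum at most the nuclear norm. This gives the Boyd–Doyle inequality [16]

$$
\|F-1\|_1\le2n\|\mathsf H\|_2.
$$

Let $f_0=\min_{|z|=1}|F|$. Then $f_0\le1$ and $f_0\le|F|\le f_0\sqrt\Gamma$ on the circle. The function $1/\bar F$ has no Fourier coefficients of positive index, so $F-f_0^2\sqrt\Gamma/\bar F$ is also a symbol of $\mathsf H$. Therefore

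$$
\|\mathsf H\|_2\le\max_{|z|=1}\left||F|-\frac{f_0^2\sqrt\Gamma}{|F|}\right|\le f_0(\sqrt\Gamma-1)\le\sqrt\Gamma-1.
$$

*Part (ii), lower bound.* We use widely separated time scales, an idea also used in [16]. Fix $1<\theta<\sqrt\Gamma$ and a small $\tau>0$. Put $s=(1-z)/(1+z)$ and $\phi(s)=(s+\theta)/(s+1)$, and define

$$
F_\tau(z)=c_\tau\prod_{j=1}^n\phi(s/\tau^{2j})^{(-1)^{j+1}},
$$

where $c_\tau=1+O(\tau)$ is chosen so that $F_\tau(0)=1$. Then $F_\tau=a/d$ for real polynomials of degree at most $n$ without zeros in the closed disk.

On the closed right half-plane, $1\le|\phi|\le\theta$. Also, $\phi(s)=\theta+O(\tau)$ for $|s|\le\tau$, and $\phi(s)=1+O(\tau)$ for $|s|\ge1/\tau$. For each $s$, at most one of the arguments $s/\tau^{2j}$ lies outside these two ranges. Because the exponents alternate,

$$
1-O(\tau)\le|F_\tau|\le\theta+O(\tau)
$$

uniformly on the circle.

Let $c=\max_{|z|=1}|F_\tau|^2$. Choose a real polynomial $b$ of degree at most $n$ with $|b|^2=c|d|^2-|a|^2$. The system $G=b/a$ is stable, has order at most $n$, and satisfies $1+|G|^2=c/|F_\tau|^2$. For small $\tau$ its gain is at most $\gamma$. By the characterization above, its function $F$ is $F_\tau$.

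At the points $s=\tau,\tau^3,\dots,\tau^{2n+1}$, the values of $F_\tau$ alternate between $1+O(\tau)$ and $\theta+O(\tau)$. These points correspond to increasing values of $z$ in $(0,1)$, so

$$
\|F_\tau-1\|_1\ge\int_0^1|F_\tau'(z)|\,dz\ge n(\theta-1)-O(\tau).
$$

Let $\tau\to0$ and then $\theta\to\sqrt\Gamma$.

*Part (iii), upper bound.* Put $D=\lfloor T_p/n\rfloor$ and $\varphi_j=D^{-1}\sum_{i=1}^D(\alpha_jz)^i$. The polynomial $1-\varphi_j$ is divisible by $1-\alpha_jz$, with a quotient of degree at most $D-1$. Hence $\prod_j(1-\varphi_j)=dq$ for a real $q$ that is feasible in (12).

We have $\|\varphi_j\|_1\le1$ and $\|\varphi_j\|_2\le D^{-1/2}$. Expanding the product and applying Young's inequality gives $\|dq_T-1\|_2\le(2^n-1)D^{-1/2}$. Since $T_p\le2nD$, it follows that $\|dq_T\|_1\le2^n\sqrt{2n}$.

The coefficients of $1/d$ are dominated by those of $(1-z)^{-n}$. Their absolute sum up to degree $T_p-n$ is therefore at most $\binom{T_p}{n}$. Using $q_T=(dq_T)/d$ and $\|a\|_1\le2^n$, we obtain

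$$
1+\kappa_{\rm wc}(T_p)=\|aq_T\|_1\le4^n\sqrt{2n}\binom{T_p}{n}\le(16\,T_p/n)^n.
$$

*Part (iii), lower bound.* Take $G=\beta(1-z)^n$, so that $a=1$. As $\beta\to\infty$, the solution of (12) tends to the minimizer of $\|(1-z)^nq\|_2$ under the same constraints. The normal equations say that the central difference of order $2n$ of the zero-extended coefficients vanishes at $j=1,\dots,T_p-n$. Their solution is

$$
q_j=\binom{j+n-1}{n-1}\binom{T_p-j}{n}\Big/\binom{T_p}{n}.
$$

Indeed, this is a polynomial in $j$ of degree $2n-1$. It equals $1$ at $j=0$, and it vanishes for $1-n\le j\le-1$ and for $T_p-n<j\le T_p$. Vandermonde's identity now gives

$$
\|q\|_1=\binom{T_p+n}{2n}\Big/\binom{T_p}{n}=\prod_{i=1}^n\frac{T_p+i}{n+i}\ge\Big(\frac{T_p}{2n}\Big)^n.\qquad∎
$$

### E. Proof of Theorem 3

Here $E$ is a single unit vector, which we denote by $e$. The covariance $\Sigma_T$ of a noisy window is the restriction to $j<T$ of

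$$
\Sigma=\begin{bmatrix}I&\mathcal G^*\\ \mathcal G&\mathcal S+\sigma^2I\end{bmatrix}
=\begin{bmatrix}I&0\\ \mathcal G&\sigma I\end{bmatrix}\begin{bmatrix}I&0\\ \mathcal G&\sigma I\end{bmatrix}^*.
$$

The eigenvalues of $\Sigma_T$ are therefore bounded above and away from zero, uniformly in $T$.

To a predictor with gain $K'$, associate the vector $w=[\,-K'\;\;1\,]^\top=(w_u,w_y)$. The noise on the predicted sample is independent of all other variables, so

$$
R(w)=w^\top\Sigma_Tw-\sigma^2=\|w_u+\mathcal G^*w_y\|_2^2+\sigma^2\|K'_y\|_2^2. \tag{13}
$$

Let $\hat\Sigma=\tilde{\mathcal H}\tilde{\mathcal H}^\top/M$ and $\eta=\|\hat\Sigma-\Sigma_T\|_2$. Each entry of $\hat\Sigma-\Sigma_T$ is a linear combination of time averages of centered products of two input or noise samples. The weights have absolute sum at most $(1+\sum_k|G_k|)^2$. Within each average, the terms are bounded and uncorrelated. By Minkowski's inequality, each entry has mean square $O(1/M)$, uniformly in $T$. Hence

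$$
\eta=O_P(T/\sqrt M).
$$

*Raw data.* For small $\eta$, the raw vector is $\tilde w=\hat\Sigma^{-1}e/(e^\top\hat\Sigma^{-1}e)$. It lies within $O(\eta)$ of the minimizer $w_*$ of (13) subject to $e^\top w=1$. By optimality of $w_*$, we have $R(\tilde w)=R(w_*)+O(\eta^2)$.

Now take $w=(-bq,aq)$, where $q$ is the Taylor polynomial of $1/a$ of degree $T_p-n$. The first term on the right of (13) vanishes. Also, $\|aq-1\|_2\le C\rho^{T_p}$, with $C$ and $\rho<1$ depending only on $G$. Thus

$$
R(w_*)\le\sigma^2C^2\rho^{2T_p}, \tag{14}
$$

which proves the claims for raw data.

*Oracle and GLRA.* The oracle vector lies in $\operatorname{im}J$, so (13) gives the risk $\sigma^2\kappa_{\rm ms}(T_p)^2$. Its limit is positive by Theorem 1(ii).

By [4], GLRA keeps the projection of the output rows onto the input row space and truncates the remainder to rank $n$. Its column space is therefore

$$
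\{(u,\hat\Sigma_{yu}\hat\Sigma_{uu}^{-1}u+v):\ u\in\mathbb R^T,\ v\in\hat{\mathcal V}\},
$$

where $\hat{\mathcal V}$ is the dominant $n$-dimensional eigenspace of $\hat\Sigma_{yy}-\hat\Sigma_{yu}\hat\Sigma_{uu}^{-1}\hat\Sigma_{uy}$.

For $\Sigma_T$, this Schur complement equals $\mathcal O_TP\mathcal O_T^\top+\sigma^2I$, where $\mathcal O_T$ is the observability matrix and $P\succ0$ is the state covariance. The same construction applied to $\Sigma_T$ thus gives the true trajectory space. The eigenvalue gap is $\lambda_{\min}(P^{1/2}\mathcal O_T^\top\mathcal O_TP^{1/2})$, which is positive and nondecreasing in $T$.

The regression matrix and the Schur complement are both perturbed by $O(\eta)$. By the Davis–Kahan theorem [17], so is the projector onto the dominant eigenspace. Hence the projectors onto the two $r$-dimensional column spaces differ by $O(\eta)$, uniformly in $T$. Lemma 2 and the boundedness of $\chi$ give $\|\hat K-K\|_2=O(\eta)$, which proves the GLRA limit.

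*TSVD.* Let $\nu$ be the spectral measure of $\Sigma$ at $e$. For nonreal $\zeta$, a Schur complement gives

$$
e^\top(\Sigma-\zeta)^{-1}e=\int\frac{(1-\zeta)\,d\mu(x)}{\zeta^2-(1+\sigma^2+x)\zeta+\sigma^2}
=\int\Big(\frac{\psi}{\lambda_--\zeta}+\frac{1-\psi}{\lambda_+-\zeta}\Big)d\mu.
$$

So $\nu$ is the image of $\psi\,d\mu$ under $\lambda_-$ plus the image of $(1-\psi)\,d\mu$ under $\lambda_+$. A Toeplitz operator with a bounded, real, non-constant symbol has no eigenvalues [18], so $\mu$ has no atoms. The maps $\lambda_\pm$ are strictly monotone, so $\nu$ has no atoms either.

By the subsequence criterion for convergence in probability, we may assume $\eta\to0$. Let $\hat\lambda_1\le\dots\le\hat\lambda_{2T}$ be the eigenvalues of $\hat\Sigma$. Let $\omega_i$ be the squared component of $e$ along the $i$-th orthonormal eigenvector. The matrices $\hat\Sigma$ are uniformly bounded and converge strongly to $\Sigma$. Hence the measures with masses $\omega_i$ at $\hat\lambda_i$ converge to $\nu$ in moments, and so weakly. Since $\nu$ has no atoms, $\max_i\omega_i\to0$.

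The input block of $\hat\Sigma$ has dimension $T$ and is within $\eta$ of the identity. The min-max principle gives $\hat\lambda_T\le1+\eta$ and $\hat\lambda_{T+1}\ge1-\eta$. TSVD discards the indices $i\le T-n$. All discarded eigenvalues are thus at most $1+\eta$, and at most $n$ eigenvalues below $1-\eta$ are retained. It follows that

$$
\sum_{i\le T-n}\omega_i\to\int\psi\,d\mu>0,\qquad
\sum_{i\le T-n}\hat\lambda_i\omega_i\to\int\lambda_-\psi\,d\mu.
$$

By Lemma 1, the TSVD vector is $\hat w=Q_{\hat{\mathcal H}}e/(e^\top Q_{\hat{\mathcal H}}e)$. Its norm stays bounded, and

$$
R(\hat w)+\sigma^2=\hat w^\top\hat\Sigma\hat w+O(\eta)
=\frac{\sum_{i\le T-n}\hat\lambda_i\omega_i}{\big(\sum_{i\le T-n}\omega_i\big)^2}+O(\eta).
$$

Since $\lambda_-\lambda_+=\sigma^2$, this gives the limit in (9). As $\lambda_-<\sigma^2$, we have $\psi\lambda_+=(\lambda_+-\sigma^2)/(\lambda_+-\lambda_-)<1$. Therefore

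$$
\int(\psi/\lambda_+)\,d\mu>\int\psi^2d\mu\ge\Big(\int\psi\,d\mu\Big)^2,
$$

so the limit is positive.

As $\sigma\to0$, both $\psi$ and $1/\lambda_+$ tend to $1/(1+x)$, uniformly on the support of $\mu$. The ratio in (9) then tends to $\|V\|_2^2=1+\kappa_{\rm ms}(\infty)^2$. As $\sigma\to\infty$, we have $\lambda_+/\sigma^2\to1$, and the identity $(1-\lambda_-)(\lambda_+-1)=x$ gives $\sigma^4\psi\to x$, again uniformly. The last claim follows from $\int x\,d\mu=\langle|G|^2\rangle$. ∎

### F. Proof of Theorem 4

*Part (i).* We use a residual decomposition of the kind found in [6] and [7]. Let $g=H_1^\dagger h$, so that $H_1g=h$ and $Y_fg=\mathbf y_{\rm pred}$. Then

$$
\tilde{\mathbf y}_{\rm pred}-\mathbf y_{\rm pred}=\tilde K_y\delta+\big(\tilde K\tilde H_1-\tilde Y_f+\Delta_2-\tilde K_y\Delta_1\big)g.
$$

Weyl's inequality gives $\sigma_r(H_1)\ge\delta_{\rm SN}$. Since $H_1$ has rank $r$, we get $\|g\|_2\le(\|\tilde h\|_2+\sqrt{pT_p}\,N)/\delta_{\rm SN}$. The entrywise bounds on $\delta$, $\Delta_1$, and $\Delta_2$ complete this part.

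*Part (ii).* For fixed $T_p$, the ergodic theorem gives $\hat\Sigma\to\Sigma_T$ almost surely, and hence $\tilde w\to w_*$. By (13), (14), and $\sigma\le N$,

$$
\lim_{L\to\infty}\|\tilde K_y\|_2\le C\rho^{T_p},\qquad
\lim_{L\to\infty}\frac{\|\tilde Y_f-\tilde K\tilde H_1\|_2^2}{M}=\sigma^2+R(w_*)\le(1+C^2)N^2.
$$

The covariance of a noise-free column of $H_1$ has rank $r$, because $P\succ0$ and $T_p\ge\ell$. So $\sigma_r(H_1)/\sqrt M\to c_0>0$, where $c_0$ depends only on $G$ and $T_p$.

Set $N_0=c_0/(4\sqrt{T_p})$. Since $\delta_{\rm SN}\ge\sigma_r(H_1)-2\sqrt{T_pM}\,N$, we have $\liminf\delta_{\rm SN}/\sqrt M\ge c_0/2$ for $N\le N_0$. Substituting these estimates and $\|\tilde h\|_2\le\|h\|_2+\sqrt{T_p}\,N$ into $\mathcal U$ proves (10). ∎
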